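# Factor Augmented Matrix Regression without Sparsity or Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In factor-augmented matrix regression, latent factors may affect the response beyond their effect through the observed matrix. We ask whether this additional effect can be estimated when the coefficient matrix is unstructured and has far more entries than there are observations. For independent idiosyncratic entries, the answer depends on the gap between the Gauss–Markov variance and the Cramér–Rao bound for estimating the factors. Root-$n$ estimation is possible if and only if this gap stays nondegenerate, and no estimator is consistent under Gaussian noise. We propose Twin-Factor Regression (TFR), which estimates the factors by least squares and by likelihood and regresses the response on both. TFR attains the local minimax risk, constant included, although every entry of the matrix has its own unknown noise density. It also gives a chi-square test for the need to augment.

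*Keywords:* Matrix factor models; Factor-augmented regression; Dense coefficients; Non-Gaussian noise; Adaptive estimation.

## 1 Introduction

Matrix-valued covariates, such as economic indicators recorded across countries, are often driven by a few latent factors (Chen and Fan, 2023). To relate them to a scalar response, Chen, Fan and Zhu (2024) proposed factor-augmented matrix regression (FAMAR):

$$
y_i=\langle A,F_i\rangle+\langle B,U_i\rangle+\varepsilon_i,\qquad X_i=RF_iC^\top+U_i,\qquad i\in[n]. \tag{1}
$$

Only $y_i$ and $X_i\in\mathbb R^{p_1\times p_2}$ are observed. The factor $F_i$ is $k_1\times k_2$, the matrices $R$ and $C$ are loadings, and $U_i$ is idiosyncratic noise. Equivalently,

$$
y_i=\langle B,X_i\rangle+\langle\Phi,F_i\rangle+\varepsilon_i,\qquad \Phi=A-R^\top BC .
$$

The additional factor effect $\Phi$ is what separates FAMAR from ordinary matrix regression. Chen, Fan and Zhu estimate $A$ and $B$ assuming that $B$ is sparse or has low rank. However, $\Phi$ has only $k_1k_2$ entries. *Can it be estimated and tested with no structure on $B$, when $n\ll p_1p_2$?*

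**Example 1** (Response driven by the factors). Let $B=0$ and $A=M$. Then $\Phi=M$.

**Example 2** (Response driven by observed averages). Normalize $R^\top R=p_1I$ and $C^\top C=p_2I$. Let $B=RMC^\top/(p_1p_2)$ and $A=M$. Then $\Phi=0$, and $y_i$ depends on the averages $R^\top X_iC/(p_1p_2)$.

The examples share the same $A$, and $B$ has low rank in both. They differ only through the error that the averages commit as estimates of $F_i$. That error is almost uncorrelated with every linear function of $X_i$. When the noise is not Gaussian, a likelihood estimate of $F_i$ is more accurate than any linear one, so the difference between the two estimates reveals part of the error.

We show that this difference carries asymptotically all the information about $\Phi$. Regressing $y_i$ on both estimates gives a root-$n$, asymptotically normal estimator (Theorem 2). No estimator has smaller local minimax risk, even one that knows the loadings and all noise densities (Theorem 3). These results assume independent idiosyncratic entries, whereas Chen, Fan and Zhu allow weak correlation. Proposition 5 shows that even zero correlation would not suffice for our problem.

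High-dimensional methods have separated the two effects through structure on $B$. Sparsity is used for vector covariates by Ćevid et al. (2020), Guo et al. (2022) and Fan et al. (2024). Low rank can tie one block of a matrix to the others (Cai et al., 2016). The recent matrix regression of Hou et al. (2026) takes $B=0$. Without structure, the Gaussian model is not identified, as D'Amour (2019) showed in response to Wang and Blei (2019).

Identification through non-Gaussianity is classical (Reiersøl, 1950; Hoyer et al., 2008; Tramontano et al., 2024). The closest inferential results are those of Schultheiss et al. (2024) and Nath and Yuan (2026). The former detect confounding from higher moments and require sparsity in high dimensions. The latter estimate and test latent slopes from higher-order cumulants. Our contribution is root-$n$ estimation with an unstructured coefficient of arbitrarily large dimension, together with the exact efficiency bound and an estimator that attains it.

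Several ingredients are borrowed. Contrasting an efficient estimator with an inefficient one is the device of Hausman (1978). That linear estimates of location are optimal only under normality goes back to Kagan et al. (1965). Bradic et al. (2022) treat dense nuisance coefficients as noise in regression without latent variables.

Section 2 develops the method, Section 3 states the theory, and Section 4 concludes. The supplementary material contains the proofs.

## 2 Twin-Factor Regression

Put $N=p_1p_2$ and $K=k_1k_2$, and normalize the loadings as in Example 2. Since $\Phi$ is defined only up to rotations, we estimate the invariant matrix

$$
D=R\Phi C^\top/N,\qquad\text{which satisfies}\qquad \langle\Phi,F_i\rangle=\langle D,RF_iC^\top\rangle .
$$

Thus $D$ has the same units as $B$. Dropping the index $i$ and vectorizing, (1) becomes

$$
x=Qg+u,\qquad y=a^\top g+b^\top u+\varepsilon .
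$$

Here $Q=(C\otimes R)/\sqrt N$ has orthonormal columns and rows $q_j^\top$. Also $g=\sqrt N\operatorname{vec}F$, $a=\operatorname{vec}A/\sqrt N$ and $b=\operatorname{vec}B$. With $\beta=Q^\top b$ and $d=a-\beta$, we have $\operatorname{vec}D=Qd$.

### 2.1 Two Estimates of the Same Factors

Let $u_j$ have density $f_j$, variance $\sigma_j^2$, score $\psi_j=-f_j'/f_j$ and Fisher information $\mathcal I_j=\mathbb E\psi_j(u_j)^2$. Set $\Sigma=\operatorname{diag}(\sigma_j^2)$ and

$$
G=\sum_j\sigma_j^{-2}q_jq_j^\top,\qquad J=\sum_j\mathcal I_jq_jq_j^\top,\qquad \Omega=G^{-1}-J^{-1}.
$$

The best linear unbiased estimate of $g$ is $t=W^\top x$, where $W=\Sigma^{-1}QG^{-1}$. Its error $\xi=W^\top u$ has variance $G^{-1}$. To first order, the likelihood estimate has error $J^{-1}s$, where $s=\sum_jq_j\psi_j(u_j)$. The two estimates therefore differ by approximately $z=J^{-1}s-\xi$.

Finally, let $b_\perp=b-W\beta$, $\omega^2(B)=b_\perp^\top\Sigma b_\perp$ and $\sigma^2=\operatorname{Var}\varepsilon$.

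**Proposition 1.** *Under Assumptions 1 and 2 below,*

$$
y=\beta^\top t+d^\top(t+z)+r,\qquad r=\varepsilon+b_\perp^\top u-d^\top J^{-1}s. \tag{2}
$$

*Moreover $\operatorname{Var}z=\Omega$, $\mathbb E[zr]=0$, and*

$$
\operatorname{Var}r=v:=\sigma^2+\omega^2(B)+d^\top J^{-1}d .
$$

In (2), the linear estimate carries the effect transmitted through $X$, and the likelihood estimate carries the additional effect. The rest of $B$ only adds noise.

### 2.2 Pre-Training and the Algorithm

Following Chen, Fan and Zhu (2024), we pre-train on a negligible part of the data. Besides the $n$ main observations, take two samples of $m$ covariate matrices each, with $\sqrt n\ll m\ll n$.

**Approximating the scores.** Let $\varphi_1,\varphi_2,\dots$ enumerate the functions $\sin(\lambda u)$ and $\cos(\lambda u)$ for rational $\lambda>0$. For a given $L$, put $\varphi(u)=(u,\varphi_1(u),\dots,\varphi_L(u))^\top$ and

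$$
V_j=\operatorname{Var}\varphi(u_j),\qquad \nu_j=\mathbb E\varphi'(u_j),\qquad \theta_j=V_j^{-1}\nu_j,\qquad \mathcal I_j^L=\theta_j^\top\nu_j .
$$

By integration by parts, $\psi_j^L=\theta_j^\top\{\varphi-\mathbb E\varphi(u_j)\}$ is the projection of $\psi_j$ onto the centered dictionary. This way of estimating scores is standard (Cox, 1985). Define $J_L,\Omega_L,s_L,z_L,r_L,v_L$ as in Section 2.1, with $(\psi_j^L,\mathcal I_j^L)$ in place of $(\psi_j,\mathcal I_j)$.

**Algorithm 1 (TFR).** The inputs are $L$ and a small $\kappa>0$.

1. On the first pre-training sample, let $\hat Q_1$ and $\hat Q_2$ contain the top $k_1$ and $k_2$ eigenvectors of $\sum X_iX_i^\top$ and $\sum X_i^\top X_i$. Put $\hat Q=\hat Q_2\otimes\hat Q_1$.
2. On the second, compute the empirical versions $\hat V_j,\hat\nu_j$ from the $j$th entries of $(I-\hat Q\hat Q^\top)x_i$. Replace $\hat V_j$ by $I$ if it has an eigenvalue outside $[\kappa,1/\kappa]$. Put $\hat\sigma_j^2=(\hat V_j)_{11}$, and form $\hat\theta_j,\hat{\mathcal I}_j,\hat G,\hat J,\hat W$ by substitution.
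3. On the main sample, compute
$$
\hat t_i=\hat W^\top x_i,\qquad \hat z_i=\hat J^{-1}\sum_j\hat q_j\,\hat\theta_j^\top\varphi(x_{ij}-\hat q_j^\top\hat t_i).
$$
4. Regress $y_i$ on $(1,\hat t_i,\hat t_i+\hat z_i)$ by least squares, and call the last two coefficient vectors $\hat\beta$ and $\hat d$. Output $\operatorname{vec}\hat D=\hat Q\hat d$ and the usual homoskedastic Wald statistic $T_n$ for $d=0$.

Up to an additive constant, $\hat t_i+\hat z_i$ is one scoring step from $\hat t_i$. Nothing is iterated, and $B$ is never estimated.

## 3 Theoretical Results

Throughout, $c_0$ is a fixed constant.

**Assumption 1.**

(a) The numbers $k_1,k_2$ are fixed and known, $p_1\asymp p_2$, $n\to\infty$ and $n/N\to0$.

(b) The triples $(F_i,U_i,\varepsilon_i)$ are i.i.d., and their three components are independent and centered.

(c) The entries of $R$ and $C$ are at most $c_0$ in absolute value. So are $\mathbb E\|F\|_F^4$, $\mathbb E\varepsilon^4$, $\|B\|_F$ and $\|D\|_F$. Also $\operatorname{Var}(\operatorname{vec}F)\succeq I/c_0$ and $\sigma^2\ge1/c_0$.

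**Assumption 2.** The entries $u_j$ are independent, with densities in a fixed class $\mathcal P$. Every $f\in\mathcal P$ is absolutely continuous and centered, with $\int u^8f\le c_0$ and $\int(f'/f)^4f\le c_0$. The class is compact under weak convergence, and Fisher information is continuous on it.

The bound on $\|B\|_F$ says only that $\langle B,U\rangle$ has bounded variance. There is no upper limit on $N$. The class $\mathcal P$ may consist of finitely many shapes with scales in a compact interval. It may also consist of all centered laws with a given eighth-moment bound, convolved with a fixed Gaussian.

We choose $\kappa$ so that the spectrum of $\operatorname{Var}_f\varphi$ lies in $[2\kappa,1/(2\kappa)]$ for every $f\in\mathcal P$. Section A shows that this is possible for each $L$.

### 3.1 Asymptotic Normality of TFR

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold uniformly over the models considered.*

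*(a) Fix $L$, and suppose that $\lambda_{\min}(\Omega_L)$ is bounded away from zero. There are random vectors $Z_n\xrightarrow{d}\mathcal N(0,I_K)$ such that, with remainders measured in Euclidean norm,*

$$
\begin{aligned}
\sqrt n\operatorname{vec}(\hat D-D)&=Q\,(v_L\Omega_L^{-1})^{1/2}Z_n+o_p(1),\\
\sqrt n\,(\hat Q\hat\beta-Q\beta)&=-Q\,(v_L\Omega_L^{-1})^{1/2}Z_n+o_p(1),\\
T_n&=\big|Z_n+(n\Omega_L/v_L)^{1/2}d\big|^2+o_p(1+n|d|^2).
\end{aligned}
$$

*(b) Suppose that $\lambda_{\min}(\Omega)\ge1/c_0$. If $L\to\infty$ slowly enough, the same expansions hold with $(\Omega,v)$ in place of $(\Omega_L,v_L)$. The permitted growth of $L$ depends only on $c_0$, $\mathcal P$, the dimensions and the sample sizes.*

In particular, $T_n\xrightarrow{d}\chi^2_K$ when $\Phi=0$, whatever the form of $B$. The second expansion estimates the projection of $B$ onto the two loading spaces.

**Remark 1.** Consider an oracle that observes $F_i$ and $U_i$ and regresses $y_i$ on $(g_i,\xi_i)$. Its estimate of $d$ has asymptotic variance $\{\sigma^2+\omega^2(B)\}G$. For identically distributed entries and $D=0$, the efficiency of TFR relative to this oracle is

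$$
1-\frac1{\sigma_1^2\,\mathcal I_1}.
$$

This equals $1/2$ for Laplace noise, $1-9/\pi^2\approx0.09$ for logistic noise, and $0$ for Gaussian noise.

**Remark 2.** Structure on $B$ can still improve precision. Let $\tilde B$ be any norm-bounded estimate from an independent sample, such as a nuclear-norm fit. Replacing $y_i$ by $y_i-\langle\tilde B,X_i\rangle$ leaves $D$ unchanged and replaces $\omega(B)$ by $\omega(B-\tilde B)$. Inference remains valid if the presumed structure is wrong.

**Remark 3.** The matrix structure enters through the loadings. It lets $m\ll n$ observations estimate $Q$ with error $o_p(n^{-1/2})$. For an unrestricted $N\times K$ loading matrix, the error would be of order $m^{-1/2}$, and our argument would not apply.

### 3.2 The Minimax Lower Bound

Fix a sequence of loadings and laws of $F$ and $U$ satisfying the assumptions. Suppose that $\operatorname{vec}F$ has a weakly differentiable density with Fisher information matrix $\mathcal I_F\preceq c_0I$, and that $\varepsilon$ is Gaussian. For fixed $a_0,d_0\in\mathbb R^K$, $\sigma_0>0$ and $\omega_0\ge0$, define

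$$
\Theta(\epsilon)=\{(A,B,\sigma):\ a=a_0,\ |d-d_0|\le\epsilon,\ |\sigma-\sigma_0|\le\epsilon,\ \omega(B)\le\omega_0\}.
$$

The infima below range over all estimators, including those that know $A$, the loadings, and the laws of $F$ and $U$.

**Theorem 3.** *(a) Suppose that $G\to G_*$ and $J\to J_*$. Put $\Omega_*=G_*^{-1}-J_*^{-1}$ and $v_*=\sigma_0^2+\omega_0^2+d_0^\top J_*^{-1}d_0$. If $\sqrt n\,\epsilon_n\to\infty$, then*

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde D}\sup_{\Theta(\epsilon_n)}\mathbb E\min\{n\|\tilde D-D\|_F^2,\,M\}\ \ge\ v_*\operatorname{tr}(\Omega_*^{-1}).
$$

*The right side is infinite when $\Omega_*$ is singular.*

*(b) Let $\gamma_n=\min\{1,(n\lambda_{\min}(\Omega))^{-1/2}\}$. For every fixed $\epsilon>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde D}\sup_{\Theta(\epsilon)}\mathbb E\min\{\|\tilde D-D\|_F^2/\gamma_n^2,\,1\}>0 .
$$

When $\Omega_*$ is nonsingular and $\epsilon_n\to0$, Theorem 2(b) shows that (a) is an equality and that TFR attains it. All three terms of $v$ are therefore unavoidable, while the unknown loadings and the $N$ unknown densities cost nothing asymptotically.

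We have $\mathcal I_j\ge\sigma_j^{-2}$, with equality only for Gaussian $u_j$. Also, $\Omega$ is singular exactly when $J-G$ is, and otherwise $\Omega^{-1}=G+G(J-G)^{-1}G$. Theorems 2(b) and 3(b) thus give a criterion.

**Corollary 4.** *In the setting of this subsection, $D$ is estimable at rate $n^{-1/2}$ uniformly over $\Theta(\epsilon)$ if and only if*

$$
\liminf_{n\to\infty}\ \lambda_{\min}\Big(\sum_j(\mathcal I_j-\sigma_j^{-2})\,q_jq_j^\top\Big)>0 .
$$

*If all $u_j$ are Gaussian, no estimator is uniformly consistent, even when the factors are non-Gaussian.*

### 3.3 The Role of Independence

**Proposition 5.** *Take any model satisfying Assumptions 1 and 2 with $\operatorname{vec}F\sim\mathcal N(0,I)$. There is a second model (1) with the same $A,R,C$, a coefficient $B$ of bounded norm, and uncorrelated noise entries of the same variances, whose additional effect is $-D$. The total variation distance between the laws of the two data sets is $O(\sqrt{n/N})$.*

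Thus second-moment conditions on $U$ cannot determine even the sign of $D$.

## 4 Conclusion

The additional factor effect in FAMAR can be estimated at the parametric rate without estimating, or imposing structure on, the large coefficient matrix. The information per observation is $\Omega/v$, and a least squares fit on two factor estimates extracts all of it. The results are asymptotic, and we have not studied finite-sample performance. The regime $n\gtrsim p_1p_2$ remains open, as does noise obtained from independent entries by unknown row and column mixing.

---

# Supplementary Material

## A Notations and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Constants implied by $\lesssim$ may depend on $L$, $\kappa$ and the assumptions. Put

$$
p=\sqrt N,\qquad \delta=1/m+1/p,\qquad \rho=(\delta/p)^{1/2}.
$$

Then $1/p\le\rho\le\delta=o(n^{-1/2})$. The assumptions give $|q_j|\lesssim1/p$, $|a|+|b|+|d|\lesssim1$ and $\sigma_j^2\asymp\mathcal I_j\asymp1$.

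We use two facts about independent centered summands. First, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$
\Big\|\sum Y_j\Big\|_q^2\lesssim\sum\|Y_j\|_q^2,\qquad 2\le q\le8. \tag{3}
$$

Second, let $Y=\sum Y_j$ and $Y'=\sum Y_j'$ be uncorrelated scalars, where the pairs $(Y_j,Y_j')$ are independent. If $\|Y_j\|_4\lesssim1/p$ and $\sum\|Y_j'\|_4^2\lesssim1$, then

$$
\mathbb E[Y^2Y'^2]-\mathbb EY^2\,\mathbb EY'^2=\sum_j\operatorname{cum}(Y_j,Y_j,Y_j',Y_j')=O(1/N). \tag{4}
$$

**The dictionary.** The functions $1,u,\varphi_1,\dots,\varphi_L$ are analytic and linearly independent, so $\operatorname{Var}_f\varphi$ is nonsingular for every $f\in\mathcal P$. By the moment bound, this matrix and $\mathbb E_f\varphi'$ are weakly continuous in $f$. Compactness gives the required $\kappa$.

The trigonometric functions with rational frequencies, together with constants, span a dense subspace of $L^2(f)$. Indeed, if $h$ is orthogonal to all of them, the Fourier transform of $hf$ vanishes. Hence $\mathcal I^L(f)\uparrow\mathcal I(f)$, and Dini's theorem makes the convergence uniform on $\mathcal P$. Since $G\preceq J_L\preceq J$, uniformly over all models and all $n$,

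$$
|J_L^{-1}-J^{-1}|+|\Omega_L-\Omega|+|v_L-v|+\|z_L-z\|_2\to0\qquad(L\to\infty). \tag{5}
$$

**Proof of Proposition 1.** We prove it also for the quantities with subscript $L$. Substituting $t=g+\xi$ and $b^\top u=\beta^\top\xi+b_\perp^\top u$ gives (2).

Because $u$ belongs to the dictionary, $\mathbb E[u_j\psi_j^L(u_j)]=\mathbb E[u_j\psi_j(u_j)]=1$. Independence then gives

$$
\mathbb E[s_Lu^\top]=Q^\top,\qquad \mathbb E[\xi u^\top]=G^{-1}Q^\top,\qquad \mathbb E[s_L\xi^\top]=I,\qquad \operatorname{Var}s_L=\mathbb E[s_Ls^\top]=J_L .
$$

Since $Q^\top b_\perp=0$, the variable $b_\perp^\top u$ is uncorrelated with $s_L$ and $\xi$. The same identities give $\operatorname{Var}z_L=G^{-1}-J_L^{-1}$ and

$$
\mathbb E[z_Ls_L^\top]=\mathbb E[z_Ls^\top]=0. \tag{6}
$$

The claims about $r_L$ follow. The argument is unchanged for the full scores. ∎

## B Analysis of Twin-Factor Regression

We state three lemmas, whose proofs follow that of the theorem. Replacing $\hat Q$ by $\hat QO$ with $O$ orthogonal changes none of $\hat D$, $\hat Q\hat\beta$ and $T_n$, so we may align $\hat Q$ with $Q$.

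**Lemma 6.** *After alignment, $|\hat Q-Q|=O_p(\rho)$ and $\max_j|\hat q_j|=O_p(1/p)$.*

Let $\eta_j=(\sigma_j^{-2},\theta_j,\mathcal I_j^L)$, and let $\hat\eta_j$ be its estimate. The truncation in Step 2 makes $\hat\eta_j$ bounded and gives $\hat\sigma_j^{-2},\hat{\mathcal I}_j\ge\kappa$. The next lemma shows that the errors in these $N$ estimates average out.

**Lemma 7.** *Let $c_j$ be deterministic with $\sum c_j^2\lesssim1/N$. Let $P_j$ be deterministic polynomials of degree at most two with bounded coefficients. Then*

$$
\sum_jc_j\{P_j(\hat\eta_j)-P_j(\eta_j)\}=O_p(\delta).
$$

**Lemma 8.** *Let $\pi_j$ be deterministic functions with $|\pi_j'|,|\pi_j''|\lesssim1$. Let $\bar Q,\bar W,\Delta$ be deterministic $N\times K$ matrices with $|\bar q_j|\lesssim1/p$, $|\bar W|\lesssim1$ and $|\Delta|\lesssim\rho$. Put $e=\Delta g-\bar Q\bar W^\top u$ and*

$$
\mathcal R=\sum_j\bar q_j\{\pi_j(u_j+e_j)-\pi_j(u_j)-e_j\,\mathbb E\pi_j'(u_j)\}.
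$$

*Then $\|\mathcal R\|_2\lesssim\delta$. If $\Delta=0$, then $\|\mathcal R\|_4\lesssim1/p$.*

### B.1 Proof of Theorem 2

**Step 1: the effect of pre-training.** Expectations in Steps 1–3 are conditional on the pre-training data. Define

$$
s^\circ=\sum_jq_j\hat\theta_j^\top\{\varphi(u_j)-\mathbb E\varphi(u_j)\},\qquad \xi^\circ=G^{-1}\sum_jq_j\hat\sigma_j^{-2}u_j,
$$

$$
z^\circ=J_L^{-1}s^\circ-\xi^\circ,\qquad r^\circ=\varepsilon+b^\top u-\beta^\top\xi^\circ-d^\top J_L^{-1}s^\circ .
$$

These reduce to $s_L,\xi,z_L,r_L$ when $\hat\eta_j=\eta_j$ for all $j$.

By independence of the entries, each coordinate of $\mathbb E[z^\circ r^\circ]$ has the form $\sum_jc_jP_j(\hat\eta_j)$, with $c_j=(|b_j|+1/p)/p$. Here $\sum c_j^2\lesssim1/N$, which uses nothing about $b$ except its norm. The same sum at $\eta_j$ vanishes by Proposition 1. Lemma 7 therefore gives

$$
\mathbb E[z^\circ r^\circ]=O_p(\delta). \tag{7}
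$$

Taking $c_j=1/N$ and $P_j=|\cdot-\eta_j|^2$ in Lemma 7, and using (3), gives

$$
\|z^\circ-z_L\|_4+\|r^\circ-r_L\|_4=O_p(\delta^{1/2}). \tag{8}
$$

Let $\mathcal A=\operatorname{diag}(\hat\theta_j^\top\nu_j)$. Taking $c_j$ to be an entry of $q_jq_j^\top$, and using Lemma 6, gives

$$
|\hat G-G|+|\hat J-J_L|+|\hat Q^\top\mathcal A\hat Q-J_L|=O_p(\delta). \tag{9}
$$

We now work on a pre-training event of probability arbitrarily close to one, on which Lemma 6 and (7)–(9) hold with fixed constants. Write $Y\approx Y'$ when $\|Y-Y'\|_2\lesssim\delta$.

**Step 2: expansion of the regressors.** Put $H=\hat W^\top Q$, $\hat\xi=\hat W^\top u$ and $\Delta=Q-\hat QH$. Since $\hat W^\top\hat Q=I$, we have $|H-I|+|\Delta|\lesssim\rho$. Moreover,

$$
\hat t=Hg+\hat\xi,\qquad x-\hat Q\hat t=u+\Delta g-\hat Q\hat\xi,\qquad \hat\xi\approx\xi^\circ .
$$

Lemma 8 with $\pi_j=\hat\theta_j^\top\varphi$ yields

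$$
\hat z\approx\hat J^{-1}\Big\{\sum_j\hat q_j\pi_j(u_j)+\hat Q^\top\mathcal A\Delta g-\hat Q^\top\mathcal A\hat Q\hat\xi\Big\}.
$$

Substitute $g=H^{-1}(\hat t-\hat\xi)$. Put $c=\hat J^{-1}\sum_j\hat q_j\mathbb E\pi_j(u_j)$ and $\Gamma=\hat J^{-1}\hat Q^\top\mathcal A\Delta H^{-1}$, so that $|\Gamma|\lesssim\rho$. By (3), (9) and Lemma 6,

$$
z':=\hat z-c-\Gamma\hat t\approx z^\circ .
$$

The same substitution in $y=a^\top g+b^\top u+\varepsilon$ gives

$$
y=a^\top H^{-1}\hat t+d^\top z'+r',\qquad r'\approx r^\circ. \tag{10}
$$

The terms $c$ and $\Gamma\hat t$ need not be small, but they lie in the span of the other regressors.

**Step 3: least squares.** The regression in Algorithm 1 is a reparametrization of the regression on $\zeta=(1,\hat t/p,z')$. Both have the same last coefficient $\hat d$ and the same Wald statistic. Put $\zeta^\circ=(1,\operatorname{vec}F,z^\circ)$ and $\zeta_L=(1,\operatorname{vec}F,z_L)$. Since $\zeta\approx\zeta^\circ$, (8) and Chebyshev's inequality give

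$$
\frac1n\sum_i\zeta_i\zeta_i^\top=\operatorname{diag}\{1,\operatorname{Var}(\operatorname{vec}F),\Omega_L\}+o_p(1). \tag{11}
$$

By Cauchy–Schwarz, $\|\zeta r'-\zeta^\circ r^\circ\|_1\lesssim\delta$. By (7) and (8), $\zeta^\circ r^\circ-\zeta_Lr_L$ has mean $O(\delta)$ and variance $O(\delta)$. Since $\sqrt n\,\delta\to0$,

$$
n^{-1/2}\sum_i\zeta_ir_i'=n^{-1/2}\sum_i\zeta_{L,i}r_{L,i}+o_p(1). \tag{12}
$$

The summands on the right are centered with bounded variance. Combining (10)–(12),

$$
\sqrt n(\hat d-d)=\Omega_L^{-1}n^{-1/2}\sum_iz_{L,i}r_{L,i}+o_p(1).
$$

By (4), $\operatorname{Var}(z_Lr_L)=v_L\Omega_L+O(1/N)$. By (3), $\|z_Lr_L\|_{8/3}\le\|z_L\|_8\|r_L\|_4\lesssim1$. Lyapunov's theorem and Lemma 6 give the first expansion, with

$$
Z_n=(n\Omega_L/v_L)^{1/2}Q^\top\operatorname{vec}(\hat D-D).
$$

The fitted coefficient of $\hat t/p$ is $pH^{-\top}a+O_p(n^{-1/2})$. Undoing the reparametrization,

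$$
\hat\beta+\hat d=H^{-\top}a-\Gamma^\top\hat d+O_p(n^{-1/2}/p)=a+O_p(\delta).
$$

This gives the second expansion. Finally, the residual variance is $v_L+o_p(1)$. By (11), $T_n=n\hat d^\top\{\Omega_L/v_L+o_p(1)\}\hat d$, which gives the third. The argument applies along every sequence of models, so (a) holds uniformly.

**Step 4: growing $L$.** By (5), there is $L_0$ such that $\lambda_{\min}(\Omega_L)\ge1/(2c_0)$ for all $L\ge L_0$ and all models in (b). Consider the bounded-Lipschitz distance from $Z_n$ to $\mathcal N(0,I)$. Add the expected norms, truncated at one, of the three remainders in (a), with the last divided by $1+n|d|^2$. Let $\mathcal E_n(L)$ be the supremum of this sum over the models.

For each $L\ge L_0$, part (a) gives $\mathcal E_n(L)\to0$. Hence some $\bar L_n\to\infty$ satisfies $\max_{L_0\le L\le\bar L_n}\mathcal E_n(L)\to0$. The expansions hold for any $L_n\le\bar L_n$ tending to infinity. By (5), we may then replace $(\Omega_{L_n},v_{L_n})$ by $(\Omega,v)$. ∎

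### B.2 Proofs of the Lemmas

**Proof of Lemma 6.** Write $X_i=pQ_1F_iQ_2^\top+U_i$, where $Q_1=R/\sqrt{p_1}$ and $Q_2=C/\sqrt{p_2}$. Then

$$
\frac1{mN}\sum X_iX_i^\top=Q_1\Big(\frac1m\sum F_iF_i^\top\Big)Q_1^\top+E_1+E_1^\top+E_2,
$$

where $E_1=(mp)^{-1}\sum U_iQ_2F_i^\top Q_1^\top$ and $E_2=(mN)^{-1}\sum U_iU_i^\top$. Independence gives

$$
\mathbb E|E_1|^2\lesssim\frac{p_1}{mN}\lesssim\rho^2,\qquad \mathbb E|E_2-\mathbb EE_2|^2\lesssim\frac{p_1^2p_2}{mN^2}\lesssim\rho^2 .
$$

The matrix $\mathbb EE_2$ is diagonal, with operator norm $O(1/p)$. With probability tending to one, the $k_1$th eigenvalue of the leading term is bounded below. The Davis–Kahan theorem gives $|\hat Q_1-Q_1|=O_p(\rho)$ after rotation. Since $\rho=o(p^{-1/2})$, the rows of $\hat Q_1$ are uniformly $O_p(p^{-1/2})$. The same holds for $\hat Q_2$, and taking Kronecker products finishes the proof. ∎

**Proof of Lemma 7.** Condition on the first pre-training sample, on an event where Lemma 6 holds with fixed constants. Let $w=(\varphi,\varphi\varphi^\top,\varphi')$ and $\mu_j=\mathbb Ew(u_j)$. Let $\hat\mu_j$ and $\bar\mu_j$ be the averages of $w$ over the second sample, evaluated at the residuals and at the true $u_{ij}$ respectively.

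The estimate $\hat\eta_j$ is a bounded function of $\hat\mu_j$. By the choice of $\kappa$, this function has bounded first and second derivatives on a ball of fixed radius about $\mu_j$, and it equals $\eta_j$ at $\mu_j$. Thus there are bounded deterministic vectors $h_j$ with

$$
P_j(\hat\eta_j)-P_j(\eta_j)=h_j^\top(\hat\mu_j-\mu_j)+O(|\hat\mu_j-\mu_j|^2).
$$

This follows from Taylor's theorem inside the ball and from boundedness outside it.

A residual differs from $u$ by $\Delta g-\hat Q\hat Q^\top u$, where now $\Delta=(I-\hat Q\hat Q^\top)Q$. This matrix satisfies $|\Delta|\lesssim\rho$, and its rows satisfy $|\Delta_j|\lesssim1/p$. The $j$th entry of the difference has $L^4$ norm $\lesssim\ell_j:=p|\Delta_j|+1/p$. Note that $\ell_j\lesssim1$ and $\sum\ell_j^2\lesssim N\rho^2$. Since $|w(u+e)-w(u)|\lesssim(1+|u|+|e|)|e|$ for scalars $u$ and $e$, we get $\|\hat\mu_j-\bar\mu_j\|_2\lesssim\ell_j$.

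The vectors $\bar\mu_j-\mu_j$ are centered and independent across $j$, with $L^2$ norms $O(m^{-1/2})$. The sum in the lemma therefore has $L^1$ norm at most a constant times

$$
(mN)^{-1/2}+\sum_j|c_j|(\ell_j+1/m)\lesssim(mN)^{-1/2}+\rho+1/m\lesssim\delta. \qquad∎
$$

**Proof of Lemma 8.** Let $\Xi=\operatorname{diag}\{\pi_j'(u_j)-\mathbb E\pi_j'(u_j)\}$. Taylor's theorem gives

$$
\mathcal R=\bar Q^\top\Xi\Delta\,g-\bar Q^\top\Xi\bar Q\,\bar W^\top u+O(|e|^2/p).
$$

By (3), $\|\bar Q^\top\Xi\Delta\|_8\lesssim\rho/p$, $\|\bar Q^\top\Xi\bar Q\|_8\lesssim1/p$ and $\|\bar W^\top u\|_8\lesssim1$. Also $\|g\|_4\lesssim p$, so $\|e\|_4\lesssim p\rho+1$. Hölder's inequality gives $\|\mathcal R\|_2\lesssim\rho+1/p+p\rho^2\lesssim\delta$. If $\Delta=0$, then $\|e\|_8\lesssim1$, and the same bounds give $\|\mathcal R\|_4\lesssim1/p$. ∎

## C Analysis of the Lower Bounds

Put $J_0=J+\mathcal I_F/N$. Consider an auxiliary model with parameter $d$, in which one observes $x$ and

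$$
y'=\varepsilon'-d^\top\xi,\qquad \varepsilon'\sim\mathcal N(0,\tau^2),\qquad \tau^2=\bar v-d^\top J_0^{-1}d. \tag{13}
$$

Here $\varepsilon'$ is independent of $(g,u)$, and $\bar v\asymp1$ is known. Let $\mathcal F(d)$ be the Fisher information of one observation. The following lemma is proved after the theorem.

**Lemma 9.** *Uniformly over bounded $d$ with $\tau^2\gtrsim1$,*

$$
\text{(i)}\ \ \mathcal F(d)\preceq\Omega/\tau^2+O(1/N)\,I,\qquad\qquad \text{(ii)}\ \ \mathcal F(d)\preceq\Omega/\bar v+o(1)\,I .
$$

### C.1 Proof of Theorem 3

**The prior.** Fix $\alpha\in(0,1)$ and a radius $\gamma$. Let $(d-d_0)/\gamma$ have a fixed smooth radial density supported on the unit ball, with Fisher information $c_KI$. Set

$$
a=a_0,\qquad \sigma^2=\sigma_0^2+d_0^\top J_0^{-1}d_0-d^\top J_0^{-1}d,\qquad b=W(a_0-d)+b_\perp .
$$

Independently of $d$, draw

$$
b_\perp\sim\mathcal N\big(0,\ \alpha\omega_0^2N^{-1}\Sigma^{-1/2}\Pi\Sigma^{-1/2}\big),
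$$

where $\Pi$ projects onto the orthogonal complement of the columns of $\Sigma^{-1/2}Q$. Then $Q^\top b_\perp=0$, and $\omega^2(B)$ is distributed as $\alpha\omega_0^2\chi^2_{N-K}/N$. If $\gamma$ is at most a small multiple of $\min(\epsilon,1)$, the prior gives $\Theta(\epsilon)$ probability $1-o(1)$.

**Reduction to the auxiliary model.** By (2),

$$
y_i=a_0^\top t_i-d^\top\xi_i+b_\perp^\top x_i+\varepsilon_i .
$$

Given $d$ and all $(g_i,u_i)$, the last two terms form a centered Gaussian vector with covariance $\sigma^2I+\alpha\omega_0^2\mathcal K$. Here $\mathcal K=Y\Pi Y^\top/N$, and $Y$ is the $n\times N$ matrix with entries $u_{ij}/\sigma_j$. Since $\Pi\Sigma^{-1/2}u_i=\Pi\Sigma^{-1/2}x_i$, the matrix $\mathcal K$ is observable.

We use Theorem 1.5 of Srivastava and Vershynin (2013). For $N$ independent isotropic vectors in $\mathbb R^n$ whose one-dimensional marginals have bounded fourth moments, it shows that the sample second-moment matrix has expected smallest eigenvalue at least $1-o(1)$ as $n/N\to0$. By (3), it applies to the columns of $Y$.

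This eigenvalue is at most $(YY^\top/N)_{11}$, which has mean one and vanishing variance. Hence it tends to one in probability. Moreover, $\mathbb E|Y(I-\Pi)|^2/N=nK/N\to0$. Thus $\mathcal K\succeq\alpha I$ with probability $1-o(1)$.

Take $n$ observations from (13), with $\bar v=\sigma_0^2+\alpha^2\omega_0^2+d_0^\top J_0^{-1}d_0$. Then $\tau^2=\sigma^2+\alpha^2\omega_0^2$. On the event $\mathcal K\succeq\alpha I$, add to $(y_i')$ the vector $(a_0^\top t_i)$ and fresh Gaussian noise with covariance $\alpha\omega_0^2(\mathcal K-\alpha I)$. This operation does not use $d$. It reproduces the joint law of $d$ and the original data up to $o(1)$ in total variation.

**The risk bound.** Given $\tilde D$, project $Q^\top\operatorname{vec}\tilde D$ onto the ball of radius $\gamma$ about $d_0$. The result $\tilde d$ satisfies $|\tilde d-d|^2\le\min\{\|\tilde D-D\|_F^2,4\gamma^2\}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error matrix below by the inverse of the prior information plus the prior-averaged information in the data. It applies to (13), since the density of $y'$ given $x$ is a Gaussian mixture that is continuously differentiable in $d$. Therefore

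$$
\sup_{\Theta(\epsilon)}\mathbb E\min\{\|\tilde D-D\|_F^2,4\gamma^2\}\ \ge\ \operatorname{tr}\big\{(n\,\mathbb E\mathcal F(d)+c_K\gamma^{-2}I)^{-1}\big\}-o(\gamma^2). \tag{14}
$$

For (a), take $\gamma^2=M/(4n)$, multiply (14) by $n$, and use Lemma 9(ii). The right side is at least

$$
\operatorname{tr}\big\{(\Omega/\bar v+(4c_K/M)I)^{-1}\big\}-o(1).
$$

Let $n\to\infty$, then $M\to\infty$, then $\alpha\to1$.

For (b), take $\gamma$ to be a small multiple of $\gamma_n$. Lemma 9(i) gives

$$
n\lambda_{\min}\{\mathbb E\mathcal F(d)\}\lesssim n\lambda_{\min}(\Omega)+n/N\lesssim\gamma_n^{-2}.
$$

Hence the right side of (14) is at least a constant multiple of $\gamma_n^2$. ∎

### C.2 Proof of Lemma 9

Write $\mathbb E'$ for conditional expectation given $(x,y')$. Differentiating the Gaussian mixture, including the dependence of $\tau$ on $d$, gives the score

$$
\dot\ell=-\tau^{-2}\,\mathbb E'\big[\xi\varepsilon'+J_0^{-1}d\,(\varepsilon'^2/\tau^2-1)\big].
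$$

For every $h\in\mathbb R^K$, the shift

$$
(g,u,\varepsilon')\mapsto(g-h,\ u+Qh,\ \varepsilon'+d^\top h)
$$

leaves $(x,y')$ unchanged. The gradient in $h$ of the negative log density of $(g,u,\varepsilon')$ is $s_0+d\varepsilon'/\tau^2$. Here $s_0=s-\psi_g(g)$, and $\psi_g$ is the negative log-density gradient of $g$. In particular, $\operatorname{Var}s_0=J_0$ and $\mathbb E[s_0\xi^\top]=I$.

Integrate by parts along these shifts against $\chi(x,y')$ and $\varepsilon'\chi(x,y')$, for smooth compactly supported $\chi$. This gives

$$
\mathbb E'[s_0+d\varepsilon'/\tau^2]=0,\qquad \mathbb E'[\varepsilon's_0+d(\varepsilon'^2/\tau^2-1)]=0. \tag{15}
$$

By the second identity,

$$
\dot\ell=\tau^{-2}\,\mathbb E'[z_0\varepsilon'],\qquad z_0=J_0^{-1}s_0-\xi .
$$

Now $\operatorname{Var}z_0=G^{-1}-J_0^{-1}=\Omega+O(1/N)$, and $z_0$ is independent of $\varepsilon'$. Jensen's inequality proves (i).

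For (ii), fix $L$ and define

$$
\tilde z=J_L^{-1}\sum_jq_j\psi_j^L(x_j-q_j^\top t).
$$

This is a function of $x$. It is also independent of $g$, because $x-Qt=u-Q\xi$. Lemma 8 with $\Delta=0$ gives $\|\tilde z-z_L\|_4\lesssim1/p$.

Put $r_0=\varepsilon'-d^\top J_0^{-1}s_0$. The first identity in (15) gives $\mathbb E'[\varepsilon']/\tau^2=\mathbb E'[r_0]/\bar v$. Consequently,

$$
\dot\ell=\tau^{-2}\,\mathbb E'[(z_0-\tilde z)\varepsilon']+\bar v^{-1}\,\mathbb E'[\tilde z\,r_0].
$$

Let $r_1=\varepsilon'-d^\top J_0^{-1}s$, which has a bounded fourth moment by (3). The difference $r_0-r_1$ is a function of $g$ with $L^2$ norm $O(1/p)$. Also $\|z_0-z\|_2\lesssim1/p$. Thus, for every unit vector $h$,

$$
\|h^\top\dot\ell\|_2\le\tau^{-1}\|z-z_L\|_2+\bar v^{-1}\|(h^\top z_L)\,r_1\|_2+O(1/p).
$$

By (6), $z_L$ and $r_1$ are uncorrelated. Moreover $\mathbb Er_1^2\le\bar v$, since $J\preceq J_0$. By (4) and $\Omega_L\preceq\Omega$,

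$$
\|(h^\top z_L)\,r_1\|_2^2\le\bar v\,h^\top\Omega h+O(1/N).
$$

Letting $n\to\infty$ and then $L\to\infty$, and using (5), proves (ii). ∎

### C.3 Proof of Proposition 5

Define the second model by $u^\dagger=u-2Q\xi$ and $b^\dagger=b+2Wd$. Its additional effect is $a-Q^\top b^\dagger=-d$. The vectors $u-Q\xi$ and $\xi$ are uncorrelated, so $\operatorname{Var}u^\dagger=\Sigma$.

In both models the observation can be written as

$$
x=Qt+(u-Q\xi),\qquad y=a^\top t-d^\top\xi+b_\perp^\top u+\varepsilon,
$$

with $t=g+\xi$ in the first and $t=g-\xi$ in the second. Given $(u,\varepsilon)$, the two laws of $t$ are $\mathcal N(\pm\xi,NI)$. The Kullback–Leibler divergence per observation is therefore at most $2\operatorname{tr}(G^{-1})/N$. Summing over the $n+2m$ observations and applying Pinsker's inequality completes the proof. ∎
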